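\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pr}{\pi_{\M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

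\title{Re-Projected Proximal Guidance:\\ Global MAP Recovery on Manifolds from Rectified Flow Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained Rectified Flow encodes a data manifold and a density on it, but the most probable clean image behind a corrupted reference is hard to extract from it. Existing guarantees either assume a log-concave prior or stop at stationary points. The main theorem of Bansal and Scott asserts that the fixed points of Score-Guided Proximal Projection (SGPP) tend to the manifold-constrained MAP estimator as the noise vanishes. In this work, we determine all stable fixed points of SGPP and find one for every \emph{local} posterior mode, so the assertion holds for only one of them. We then give a Jacobian-free algorithm that finds the \emph{global} MAP on any compact smooth manifold, for almost every reference. It reaches accuracy $\eps$ with $\mathrm{poly}(K)\,(1/w+\log(1/\eps))$ score evaluations, where $K$ measures regularity and $w$ is the posterior mass of the basin of the MAP. The bound is non-asymptotic, tolerates score error, and does not involve the ambient dimension. Finally, we prove that the factor $1/w$ is optimal up to powers of $\log(1/w)$, even for randomized algorithms with exact scores at all noise levels.
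\end{abstract}

\section{Introduction}

Rectified Flow (RF) models \citep{rf} are widely used as priors for editing and restoration. Given a reference image, a natural target is the mode of the posterior on the data manifold, the \emph{manifold-constrained MAP estimator}. Two obstacles stand in the way. The manifold and its density are visible only through a score field that becomes singular as the noise vanishes, and the posterior may have many modes. Available guarantees are of two kinds.

\paragraph{Log-Concave Priors:} \citet{pesme} and \citet{lagier} prove that annealed denoiser iterations converge to the MAP, in the first case at rate $\tilde O(1/k)$. Log-concavity excludes both curved supports and separated modes.

\paragraph{Stationarity for General Priors:} \citet{hurault} proves convergence to critical points of an objective smoothed at a positive noise level. \citet{khar} and \citet{zhang} reach approximate critical points of a given external objective on the data manifold. For Score-Guided Proximal Projection (SGPP), \citet[Theorem 3.5]{sgpp} assume that trajectories stay in a tube around the manifold. They state that a fixed point at time $t$ is within $O(t^2)$ of the manifold and tends to the MAP as $t\to0$. Their argument yields the first-order condition for the MAP, and gives no iteration count.

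\medskip
In this work, we replace that limiting statement by a global guarantee with a finite cost. Our contributions are the following:

\begin{itemize}
\item \textbf{Fixed-Point Classification.} With no tube assumption, the stable fixed points of SGPP correspond one-to-one to the local posterior modes. We compute their leading normal displacement and give an example in which one of them converges to the point farthest from the MAP (Theorem~\ref{thm:fixed}, Remark~\ref{rem:circle}).

\item \textbf{Global MAP Recovery.} We follow each SGPP step by a denoising step, which permits a step size that does not shrink with $t$. Combined with posterior seeding and an energy comparison, this \emph{re-projected} update finds the global MAP to accuracy $\eps$ at a cost logarithmic in $1/\eps$ and free of the ambient dimension (Theorem~\ref{thm:main}, part 1).

\item \textbf{Optimal Dependence on Multimodality.} Apart from a polynomial in the regularity parameter, competing modes cost a factor $1/w$, where $w$ is the posterior mass of the basin of the MAP. No score-based algorithm can avoid this factor (Theorem~\ref{thm:main}, part 2).
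\end{itemize}

Like SGPP, the method is \textbf{training-free} and uses only forward evaluations of the score. Appendix~\ref{app:related} compares it with earlier work and credits the ideas it borrows.

\section{Preliminaries and Notation}

\textbf{Manifold Geometry.} The prior is $\mu=p\,\mathrm{vol}$, where $\M\subset\R^D$ is a smooth compact manifold without boundary, of dimension $1\le d<D$, and $p$ is smooth and positive. We allow $\M$ to be disconnected, and choose the unit of length so that its reach is at least $1$. A point at distance less than $1$ from $\M$ is then uniquely $z=y+n$, with $y=\pr(z)$ its nearest point and $n$ normal at $y$. We write $P_y$ and $P_y^\perp$ for the tangent and normal projectors, $\nabla_T$ for the intrinsic gradient, and $g=\nabla_T\log p$. The second fundamental form is $\Pi$, its trace is $H$, and the shape operator $\Pi_n$ is defined by $\langle\Pi_nv,v'\rangle=\langle n,\Pi(v,v')\rangle$.

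\textbf{Rectified Flow.} Let $p_t$ be the density of $(1-t)X_0+tZ$, with $X_0\sim\mu$ and $Z\sim\N(0,I)$. We mostly use the coordinates
\[
z=\frac{x}{1-t},\qquad s=\frac{t^2}{(1-t)^2},\qquad q_s=\mu*\N(0,sI),
\]
in which $\nabla\log q_s(z)=(1-t)\nabla\log p_t(x)$. Let $\nu_{z,s}(dy)\propto e^{-\|z-y\|^2/2s}\mu(dy)$, and let $m_s(z)$ be its mean. Tweedie's formulas are
\begin{equation}\label{eq:tweedie}
m_s(z)=z+s\nabla\log q_s(z),\qquad \nabla^2\log q_s(z)=-\frac Is+\frac{\Cov(\nu_{z,s})}{s^2}.
\end{equation}

\textbf{The MAP Estimator.} We write $r$ for the reference $x_{\mathrm{ref}}$ and $\tau=\sigma_p^2$ for the proximal variance. The posterior is $\nu_{r,\tau}\propto e^{-F}\mathrm{vol}$, where
\[
F(y)=\frac{\|y-r\|^2}{2\tau}-\log p(y),\qquad y\in\M .
\]
The MAP is the minimizer $y^*$ of $F$, and $F^*=F(y^*)$. We call $r$ \emph{generic} if this minimizer is unique and all critical points of $F$ are nondegenerate. Lebesgue-almost every $r$ is generic (Appendix~\ref{app:fixed}).

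\textbf{Score Access.} A \emph{query} at $(z,s)$ returns $\hat S_s(z)$, where $\hat S$ is a fixed measurable field with $\|\hat S_s(z)-\nabla\log q_s(z)\|\le\xi$ for all $z$ and all noise levels used. Exact scores correspond to $\xi=0$. We put $\hat m_s(z)=z+s\hat S_s(z)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive \emph{absolute} constants, which may change from line to line.

\section{Geometric Framework: Re-Projected Proximal Guidance}

\subsection{The Proximal Objective and Its Fixed Points}

SGPP is gradient descent, $x_{k+1}=x_k-\eta\nabla J_t(x_k)$, on
\[
J_t(x)=\frac{\|x-(1-t)r\|^2}{2\sigma_p^2(t)}-\log p_t(x),\qquad \sigma_p^2(t)=(1-t)^2\tau+t^2 .
\]
Up to a constant depending on $t$, $J_t(x)$ equals
\begin{equation}\label{eq:Fs}
F_s(z)=\frac{\|z-r\|^2}{2(\tau+s)}-\log A_s(z),\qquad A_s(z)=(2\pi s)^{-d/2}\int e^{-\|z-y\|^2/2s}\mu(dy).
\end{equation}
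We call a fixed point \emph{stable} if $\nabla^2J_t\succeq0$ there, and put $L_t=t^{-2}+\sigma_p^{-2}(t)$.

\begin{theorem}[Fixed-Point Classification]\label{thm:fixed}
Let $r$ be generic, and let $y_1=y^*,y_2,\dots,y_N$ be the local minimizers of $F$. For all sufficiently small $t>0$, SGPP with exact scores at time $t$ has the following properties.
\begin{enumerate}
\item \textbf{Tangential Equilibrium (one point per mode):} There are exactly $N$ stable fixed points $x_1(t),\dots,x_N(t)$ in $\R^D$, and $x_i(t)/(1-t)=y_i+O(t^2)$. The unique global minimizer of $J_t$ is $x_1(t)$.
\item \textbf{Normal Equilibrium (leading term):} The normal displacement of $x_i(t)$ from $(1-t)\M$ is
\[
t^2\Big(\tfrac12H(y_i)+\tau^{-1}P^\perp_{y_i}(r-y_i)\Big)+O(t^3).
\]
\item \textbf{Dynamics (slow convergence):} If $0<\eta<1/L_t$, the iteration converges to one of the $x_i(t)$ from almost every starting point. If $0<\eta<2/L_t$, its linearization at $x_i(t)$ has spectral radius at least $1-O(t^2)$.
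\end{enumerate}
The implied constants here may depend on $\M,p,r,\tau$.
\end{theorem}

\begin{remark}[Failure of MAP Equivalence]\label{rem:circle}
On the unit circle take $p\propto e^{\cos2\phi}$, $r=(1,0)$ and $\tau=1$. Then $F=-\cos2\phi-\cos\phi+\mathrm{const}$ and $F'=\sin\phi\,(4\cos\phi+1)$. The reference is generic and is itself the MAP. But $F''(\pi)=3>0$, so a stable fixed point converges to $(-1,0)$. The limit in Theorem 3.5 of \citet{sgpp} is therefore correct for the global minimizer of $J_t$, but not for every stable fixed point.
\end{remark}

\subsection{The Re-Projected Update}

Theorem~\ref{thm:fixed} shows two weaknesses of SGPP: it can select the wrong mode, and it slows down as its bias shrinks. We treat the second one first. Starting from a seed $u$, we take a long SGPP step and denoise the result:
\begin{equation}\label{eq:update}
z_0=\hat m_s(u),\qquad z_{k+1}=\hat m_s\bigg(z_k+\gamma\underbrace{\Big(\hat S_s(z_k)-\frac{z_k-r}{\tau+s}\Big)}_{\text{SGPP force }G_s(z_k)}\bigg).
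\end{equation}
The step size $\gamma$ will not depend on $s$. We collect the size and conditioning of the problem in one number $K\ge2$.

\begin{assumption}[Regularity]\label{ass:reg}
(a) We have $d\le K$ and $\diam\M\le K$. For all $y,y'\in\M$ and $0<\rho\le1$,
\[
\|g(y)\|\le K,\qquad\|g(y)-g(y')\|\le K\|y-y'\|,\qquad\mu(B(y,\rho))\ge(\rho/2)^K,
\]
where $B(y,\rho)$ is the open Euclidean ball. (b) We have $\diam(\M\cup\{r\})\le K$ and $1/K\le\tau\le K$.
\end{assumption}

\begin{assumption}[Basin of the MAP]\label{ass:basin}
The minimizer $y^*$ is unique. For some level $\ell$ and some $w\ge e^{-K}$, the connected component $\B$ of $\{F<\ell\}$ containing $y^*$ satisfies
\[
\|\nabla_TF\|^2\ge\frac{F-F^*}{K}\ \text{ on }\B,\qquad F\ge F^*+\frac1K\ \text{ on }\M\setminus\B,\qquad\nu_{r,\tau}\big(\B\cap\{F\le\ell-\tfrac1K\}\big)\ge w .
\]
\end{assumption}

Both assumptions hold, for some $K$ and $w$, for \emph{every} prior of Section 2, every $\tau>0$ and every generic $r$. Indeed, take $\ell$ slightly above $F^*$, use the nondegeneracy of $y^*$ and compactness, and let $K$ be large. In particular the reference need not lie in a tube. The volume of $\M$ and the minimum of $p$ enter $K$ only through their logarithms.

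Our first step is a version of the score decomposition of \citet[Proposition 3.2]{sgpp} with polynomial constants. Its tangential error vanishes with $s$ when $\|n\|=O(s)$, and one denoising step produces such a point.

\begin{proposition}[Non-Asymptotic Score Decomposition]\label{prop:score}
Under Assumption~\ref{ass:reg}(a), let $s\le c/K$ and $z=y+n$ with $\|n\|\le1/4$. Then
\begin{align*}
\|P_y\nabla\log q_s(z)-g(y)\|&\le C\big(K+\|n\|/s\big)\sqrt{Ks}, & \|P_y^\perp\nabla\log q_s(z)+n/s\|&\le CK,\\
\|m_s(z)-y\|&\le C\sqrt{Ks}, & \dist(m_s(z),\M)&\le CKs .
\end{align*}
\end{proposition}

These estimates make (\ref{eq:update}) an inexact Riemannian gradient method for $F$. Call a seed $u$ \emph{admissible} if $\dist(u,\M)\le1/4$, $\pr(u)\in\B$ and $F(\pr(u))\le\ell-3/(4K)$.

\begin{proposition}[Geometric Contraction]\label{prop:descent}
Under Assumptions~\ref{ass:reg} and~\ref{ass:basin}, let $\gamma=c_0K^{-5}$ for a small absolute constant $c_0$, and let $s\le cK^{-14}$ and $\xi\le c/K$. From any admissible seed, the iterates (\ref{eq:update}) satisfy
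\[
\|z_k-y^*\|\le4K^3e^{-\gamma k/(8K)}+C\big(K\xi+K^7\sqrt s\big).
\]
\end{proposition}

To tell different modes apart, we also need the value of the proximal objective on the whole ambient space.

\begin{proposition}[Energy Comparison]\label{prop:energy}
Under Assumption~\ref{ass:reg}, let $s\le cK^{-3}$. If $z=y+n$ with $\|n\|\le1/4$, then
\[
\Big|F_s(z)-F(y)-\frac{\|n\|^2}{2s}\Big|\le C\big(K^2\|n\|+K^3\sqrt s\big)\qquad\text{and}\qquad F_s(z)\ge F(y)-CK^3\sqrt s .
\]
If $\dist(z,\M)>1/4$, then $F_s(z)\ge F^*+1$.
\end{proposition}

\section{From Local Modes to the Global MAP}

It remains to find an admissible seed. We draw seeds by stochastic localization started at the reference. Let $\Lambda=C_1K^8$, $k_0=\lceil C_2K^{24}\rceil$, $h=\Lambda/k_0$ and $\lambda_k=1/\tau+kh$, where $C_1,C_2$ are absolute constants. With independent $Z_k\sim\N(0,I)$, set
\begin{equation}\label{eq:seed}
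\theta_0=\frac r\tau,\qquad\theta_{k+1}=\theta_k+h\,\hat m_{1/\lambda_k}\Big(\frac{\theta_k}{\lambda_k}\Big)+\sqrt h\,Z_k,\qquad u=\hat m_{1/\lambda_{k_0}}\Big(\frac{\theta_{k_0}}{\lambda_{k_0}}\Big).
\end{equation}
The mass $w$ may be exponentially small, so a polynomially small total-variation error would say nothing about hitting the basin. We prove a multiplicative bound.

\begin{proposition}[Basin Coverage]\label{prop:seed}
Under Assumptions~\ref{ass:reg} and~\ref{ass:basin}, if $\xi\le cK^{-6}$, the seed (\ref{eq:seed}) is admissible with probability at least $w/8$.
\end{proposition}

The full algorithm receives $r,\tau,K,w$, an accuracy $\eps$ and a failure probability $\delta$. It runs (\ref{eq:update}) with $\gamma=c_0K^{-5}$ and $s=c_2\eps^2K^{-30}$, and compares energies at the level $s_1=c_1K^{-8}$. The absolute constants $c_1,c_2$ are fixed in the proof.
\begin{enumerate}
\item \textbf{Seed.} Draw $\lceil8w^{-1}\log(1/\delta)\rceil$ independent seeds from (\ref{eq:seed}).
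\item \textbf{Descend.} Run $\lceil CK^6\log K\rceil$ steps of (\ref{eq:update}) from each seed. Discard endpoints with $\|z-r\|>2K$, and return $r$ if none remain.
\item \textbf{Compare.} With $Q=\lceil CK^{21}\rceil$, select the endpoint $z$ that minimizes
\[
\hat F(z)=-\frac1Q\sum_{i=1}^Q\big\langle G_{s_1}\big(r+\tfrac iQ(z-r)\big),\,z-r\big\rangle .
\]
\item \textbf{Refine.} Use it as the seed for $\lceil CK^6\log(K/\eps)\rceil$ steps of (\ref{eq:update}), and return the last iterate $\hat y$.
\end{enumerate}

\begin{theorem}[Global MAP Recovery \& Optimality]\label{thm:main}\leavevmode
\begin{enumerate}
\item \textbf{Global Recovery (upper bound):} Let Assumptions~\ref{ass:reg} and~\ref{ass:basin} hold, let $\eps,\delta\in(0,1/2]$, and let $\xi\le c\,\eps K^{-9}$. The algorithm returns $\hat y$ with $\|\hat y-y^*\|\le\eps$ with probability at least $1-\delta$. Its number of queries is at most
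\[
C\Big(\frac{K^{24}}{w}\log\frac1\delta+K^6\log\frac1\eps\Big).
\]
\item \textbf{Optimality (lower bound):} Let $d\ge2$, $\M=(S^1)^d\subset\R^{2d}$, $r=0$, $\tau=1$, $K=Cd^2$ and $w=2^{-d}/6$. Suppose a randomized adaptive algorithm with exact scores returns $\hat y$ with $\|\hat y-y^*\|<1$ with probability at least $2/3$, for every prior on $\M$ satisfying both assumptions with these parameters. Then its worst-case number of queries is at least
\[
\frac{c}{w\log^2(1/w)} .
\]
\end{enumerate}
\end{theorem}

In part 2 we have $K=O(\log^2(1/w))$. For constant $\eps$ and $\delta$, the two bounds therefore agree on this class up to powers of $\log(1/w)$. In part 1 the cost of accuracy is added to the cost of finding the right mode and does not multiply it. We have not optimized the powers of $K$, and the stated parameters are not meant as practical settings. The uniform bound on the score error is also stronger than the mean-square accuracy that training targets.

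\section{Connection to Hard Guidance}

\citet{sgpp} identify the limit $\sigma_p\to0$ with the hard guidance of RF-Inversion. For a reference near the manifold, a polynomially small proximal variance already removes the competition between modes.

\begin{corollary}[Polynomial Cost under Hard Guidance]\label{cor:hard}
Let the prior satisfy Assumption~\ref{ass:reg}(a) with parameter $K_0$. If $\dist(r,\M)\le1/4$ and $\tau\le cK_0^{-3}$, then Assumptions~\ref{ass:reg} and~\ref{ass:basin} hold with $K=1/\tau$ and $w=1/2$.
\end{corollary}

In this regime Theorem~\ref{thm:main} applies to every such reference, generic or not, and its cost is polynomial in $1/\tau$, $\log(1/\eps)$ and $\log(1/\delta)$. With soft guidance and a distant reference, part 2 of the theorem shows that the cost can be exponential in the intrinsic dimension.

\begin{thebibliography}{99}\small
\bibitem[Absil et al.(2005)]{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
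\bibitem[Arias-Castro et al.(2013)]{acd} E. Arias-Castro, E. Cand\`es, M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem[Bansal and Scott(2026)]{sgpp} V. Bansal, J. G. Scott. Score-guided proximal projection: A unified geometric framework for rectified flow editing. arXiv:2603.05761.
\bibitem[Brosse and Dalalyan(2026)]{brosse} N. Brosse, A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.
\bibitem[Bruna and Han(2024)]{bruna} J. Bruna, J. Han. Provable posterior sampling with denoising oracles via tilted transport. \emph{NeurIPS}, 2024.
\bibitem[Chen et al.(2026)]{chen} J. Chen, R. Li, Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171.
\bibitem[El Alaoui et al.(2022)]{ams} A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
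\bibitem[Eldan(2013)]{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem[Federer(1959)]{federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem[Ganesh and Talwar(2020)]{ganesh} A. Ganesh, K. Talwar. Faster differentially private samplers via R\'enyi divergence analysis of discretized Langevin MCMC. arXiv:2010.14658.
\bibitem[Guillemin and Pollack(1974)]{gp} V. Guillemin, A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem[Hurault(2026)]{hurault} S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393.
\bibitem[Karimi et al.(2016)]{karimi} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
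\bibitem[Kharitenko et al.(2025)]{khar} A. Kharitenko, Z. Shen, R. De Santi, N. He, F. D\"orfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357.
\bibitem[Lagier et al.(2026)]{lagier} A. Lagier, V. Tosel, A. Gagneux, M. Massias, S. Martin. Principled MAP estimation for inverse problems: bridging the gap between convergence and performance. arXiv:2609.37529.
\bibitem[Lee et al.(2019)]{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem[Li and Yao(2026)]{liyao} R. Li, Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.
\bibitem[Liu et al.(2022)]{rf} X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003.
\bibitem[Liu et al.(2025)]{lzl} Z. Liu, W. Zhang, T. Li. Improving the Euclidean diffusion generation of manifold data by mitigating score function singularity. arXiv:2505.09922.
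\bibitem[Liu et al.(2026)]{renyi} W. Liu, S. Mazuelas, G. Yu, R. Liao, L. Wang, Y. Shen. Convergence of denoising diffusion probabilistic models: A R\'enyi divergence perspective. arXiv:2610.24984.
\bibitem[L\'opez Amado et al.(2026)]{lopez} C. L\'opez Amado, M. Fumero, F. Locatello. From modes to memories: Characterizing the scale-space dynamics of diffusion models. arXiv:2609.39648.
\bibitem[Ma et al.(2019)]{ma} Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. I. Jordan. Sampling can be faster than optimization. \emph{PNAS} 116, 2019.
\bibitem[Pesme et al.(2025)]{pesme} S. Pesme, G. Meanti, M. Arbel, J. Mairal. MAP estimation with denoisers: Convergence rates and guarantees. \emph{NeurIPS}, 2025. arXiv:2507.15397.
\bibitem[Xun and Price(2026)]{xun} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[Zhang et al.(2026)]{zhang} R. Zhang, J. Zhang, G. Zardini, S. Amin, A. Ozdaglar. Denoising as projection: Constrained optimization with gradient-guided diffusion. arXiv:2608.29507.
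\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\textbf{MAP Estimation with Denoisers.}
The objective $J_t$ and the force $G_s$ are those of \citet{sgpp}. The closest quantitative result is due to \citet{pesme}. They solve the same proximal problem in $\tilde O(1/\eps)$ queries for log-concave priors on $\R^D$ or an affine subspace, assuming a bounded third derivative of $\log p$. \citet{lagier} extend convergence to general convex fidelities and leave the relaxation of log-concavity to future work. \citet{hurault} allows non-convex priors and notes that his stationarity guarantee does not exclude poor critical points. To our knowledge, Theorem~\ref{thm:main} is the first query bound for the global MAP of a multimodal posterior on a curved manifold. It does not subsume the log-concave results: their priors have unbounded support, and the bound of Pesme et al.\ does not depend on the Lipschitz constant of $\nabla\log p$.

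\textbf{Denoising as Projection.}
Using the denoiser as a retraction after a gradient step is the idea of \citet{khar} and, without Jacobians, of \citet{zhang}. On curved manifolds both obtain $O(k^{-1/2})$ stationarity, up to a noise floor, for an objective whose gradient is given. In our problem the term $\nabla_T\log p$ is not given. It enters the denoiser only at order $s$, below the projection error of order $\sqrt s$ that suffices for their purposes. Proposition~\ref{prop:score} recovers it. The passage from descent to a linear rate is the standard Polyak--{\L}ojasiewicz argument \citep{karimi}.

\textbf{Small-Noise Expansions.}
Asymptotic expansions of the smoothed density and its derivatives appear in \citet{lzl}, \citet{liyao}, \citet{chen} and \citet{brosse}. Lemma~\ref{lem:laplace} is of this known type and is included for completeness. For Proposition~\ref{prop:score} we integrate by parts on $\M$ instead, which keeps the constants polynomial and independent of $D$. The covariance criterion for stability in Appendix~\ref{app:fixed} appears, without a fidelity term, in \citet{lopez}.

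\textbf{Sampling and Lower Bounds.}
The recursion (\ref{eq:seed}) is algorithmic stochastic localization \citep{eldan,ams}. That the prior denoiser gives exact access to an isotropic Gaussian posterior is known; see \citet{bruna}. R\'enyi analyses of discretized samplers were given by \citet{ganesh} and, for diffusion models, by \citet{renyi}. \citet{ma} separate sampling from optimization for a local oracle, and \citet{xun} bound the cost of sampling with approximate scores. Our lower bound allows exact smoothed scores, each of which depends on the whole prior. It reduces them to adaptive linear measurements and then follows the information argument of \citet{acd}.

\section{Background on Local Geometry}

\subsection{Consequences of Positive Reach}

We use three facts from \citet[Theorems 4.8 and 4.18]{federer}, valid for reach at least $1$. First, $\pr(y+n)=y$ whenever $n$ is normal at $y$ and $\|n\|<1$. Second, $\pr$ is $2$-Lipschitz on $\{\dist(\cdot,\M)\le1/2\}$. Third,
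\begin{equation}\label{eq:federer}
\|P_y^\perp(y'-y)\|\le\tfrac12\|y'-y\|^2\qquad(y,y'\in\M).
\end{equation}
Letting $y'\to y$ gives $\|\Pi_n\|\le\|n\|$ and $\|H\|\le d$. If $\|y-y'\|\le1$, the projection of the segment $[y,y']$ is a curve in $\M$ of length at most $2\|y-y'\|$; we call it the \emph{connecting curve}. Along a unit-speed curve the derivative of $P_y$ has norm at most $1$. Hence
\begin{equation}\label{eq:angle}
\|P_y-P_{y'}\|\le2\|y-y'\|,
\end{equation}
and this bound is trivial when $\|y-y'\|>1$.

\begin{lemma}[Retraction]\label{lem:retract}
Let $a$ be tangent and $b$ normal at $y$, with $\|a\|+\|b\|\le1/4$. Then
\[
\|\pr(y+a+b)-y-a\|\le6(\|a\|+\|b\|)\|a\| .
\]
\end{lemma}
\begin{proof}
Write $y+a+b=y'+n'$ with $y'=\pr(y+a+b)$. Then $\|n'\|\le\|a\|+\|b\|$, and $\|y'-y\|\le2\|a\|$ because $\pr(y+b)=y$. The tangential part of $y'-y-a$ is $-P_yn'=(P_{y'}-P_y)n'$, of norm at most $4\|a\|\|n'\|$. The normal part has norm at most $2\|a\|^2$ by (\ref{eq:federer}).
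\end{proof}

\begin{lemma}[The Posterior Landscape]\label{lem:F}
Under Assumption~\ref{ass:reg}, $\|\nabla_TF\|\le2K^2$, and for $y,y'\in\M$ with $\|y'-y\|\le1$,
\begin{equation}\label{eq:smooth}
|F(y')-F(y)|\le4K^2\|y'-y\|,\qquad F(y')\le F(y)+\langle\nabla_TF(y),y'-y\rangle+6K^2\|y'-y\|^2 .
\end{equation}
If Assumption~\ref{ass:basin} also holds, then $\ell\ge F^*+1/K$, and for $y\in\B$:
\begin{enumerate}
\item[(i)] if $F(y)<\ell-\frac1{4K}$ and $\|y'-y\|\le\frac1{16K^3}$, then $y'\in\B$ and $F(y')\le F(y)+\frac1{4K}$;
\item[(ii)] $\|y-y^*\|\le2\sqrt{K(F(y)-F^*)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The field $\nabla_TF(y)=P_y(y-r)/\tau-g(y)$ has norm at most $K^2+K$. By (\ref{eq:angle}) it is Lipschitz with constant $2K^2+2K\le3K^2$. Integrating along the connecting curve gives (\ref{eq:smooth}). In case (i), it also shows that $F\le F(y)+1/(4K)<\ell$ on that curve, so $y'\in\B$. The bound $\ell\ge F^*+1/K$ follows from $w>0$.

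For (ii), run the flow $\dot y=-\nabla_TF(y)$, which stays in $\B$. Along it $F-F^*$ decays exponentially, and $\frac{d}{dt}\sqrt{F-F^*}\le-\|\dot y\|/(2\sqrt K)$. The flow therefore converges to $y^*$ and has length at most $2\sqrt{K(F(y)-F^*)}$.
\end{proof}

\subsection{Integration by Parts}

Fix $z=y+n$ with $\|n\|\le1/4$. Let $Y\sim\nu_{z,s}$ and $V=Y-y$. For a smooth tangent field $X$, the divergence theorem on $\M$ gives
\begin{equation}\label{eq:stein}
\E\langle X(Y),V-n\rangle=s\,\E\big[\dv X(Y)+\langle g(Y),X(Y)\rangle\big].
\end{equation}
As functions of $Y$, we have $\dv(P_Ye)=\langle H(Y),e\rangle$ for a constant vector $e$, and $\dv(P_YV)=d+\langle H(Y),V\rangle$. Also, (\ref{eq:federer}) gives $2|\langle n,V\rangle|\le\|V\|^2/4$, so
\begin{equation}\label{eq:phase}
\tfrac34\|V\|^2\le\|z-Y\|^2-\|n\|^2\le\tfrac54\|V\|^2 .
\end{equation}

\begin{lemma}[Posterior Moments]\label{lem:moment}
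Under Assumption~\ref{ass:reg}(a), if $s\le c/K$, then $\E\|V\|^j\le C(Ks)^{j/2}$ for $j=1,2,3,4$.
\end{lemma}
\begin{proof}
Comparing $\{\|V\|>1\}$ with $B(y,1/2)$ through (\ref{eq:phase}) gives $\PP(\|V\|>1)\le4^Ke^{-7/(32s)}$. This is at most $s^2/K^4$ when $s\le c/K$.

Apply (\ref{eq:stein}) to $X=\|V\|^2P_YV$. We have $\|P_YV\|^2\ge\|V\|^2-\|V\|^4/4$ by (\ref{eq:federer}), and $|\langle P_YV,n\rangle|\le\|V\|^2/2$ by (\ref{eq:angle}). So $\langle X,V-n\rangle$ is at least $\|V\|^4/4$ when $\|V\|\le1$, and at least $-\|V\|^4/2$ always. On the other side,
\[
\dv X+\langle g,X\rangle\le(d+2)\|V\|^2+2K\|V\|^3\le3K\|V\|^2+K\|V\|^4 .
\]
With $M_4=\E\|V\|^4$ and $\|V\|\le K$, we obtain $M_4/4-s^2\le3Ks\sqrt{M_4}+KsM_4$. Hence $M_4\le CK^2s^2$, and Jensen's inequality gives the lower moments.
\end{proof}

\subsection{Smoothness at Zero Noise}

\begin{lemma}[Laplace Expansion]\label{lem:laplace}
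For $z=y+n$ with $\|n\|<1$, we have $A_s(z)=e^{-\|n\|^2/2s}a(z,s)$. The function $a$ is positive and smooth in $(z,s)$ up to $s=0$, and $a(z,0)=p(y)\det(I-\Pi_n)^{-1/2}$.
\end{lemma}
\begin{proof}
The claim is local in $z$. The function $y'\mapsto\|z-y'\|^2/2$ on $\M$ has the unique minimizer $y$, with Hessian $I-\Pi_n\succ0$. The Morse lemma with parameters gives coordinates $v\in\R^d$ near $y$, smooth in $z$, in which $\|z-y'\|^2=\|n\|^2+\|v\|^2$. Inserting a cutoff in $v$,
\[
a(z,s)=(2\pi s)^{-d/2}\int_{\R^d}e^{-\|v\|^2/2s}\,b(z,v)\,dv+R(z,s).
\]
Here $b$ is smooth, compactly supported in $v$, and $b(z,0)=p(y)\det(I-\Pi_n)^{-1/2}$. The first term is the heat evolution of $b(z,\cdot)$ evaluated at $0$, which is smooth up to $s=0$. On the domain of integration of $R$, the quantity $\|z-y'\|^2-\|n\|^2$ is bounded away from zero. So $R$ and all its derivatives vanish to infinite order at $s=0$.
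\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We first check that almost every reference is generic. Up to a constant, $F$ is a fixed smooth function minus $\langle r,y\rangle/\tau$. Almost every linear perturbation of a smooth function on a submanifold of $\R^D$ is a Morse function \citep[\S1.7]{gp}. Moreover, the convex function $r\mapsto\max_y[\langle r,y\rangle-\|y\|^2/2+\tau\log p(y)]$ is differentiable almost everywhere. Every minimizer of $F$ is a subgradient of it, so the minimizer is almost always unique.

\begin{proof}
\textbf{Stable fixed points are near $\M$.} By (\ref{eq:tweedie}), a fixed point satisfies $m_s(z)-z=s(z-r)/(\tau+s)$. Thus $z$ is a convex combination of $m_s(z)$ and $r$. It stays bounded, and $\|m_s(z)-z\|=O(s)$. Next,
\begin{equation}\label{eq:hess}
\nabla^2F_s(z)=\Big(\frac1s+\frac1{\tau+s}\Big)I-\frac{\Cov(\nu_{z,s})}{s^2},
\end{equation}
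so stability forces $\Cov(\nu_{z,s})\preceq2sI$. For $Y\sim\nu_{z,s}$ we get $\dist(z,\M)^2\le\E\|Y-z\|^2\le2Ds+O(s^2)$. For small $s$, all stable fixed points therefore lie in the tube $\|n\|\le1/4$.

\textbf{Fixed points in the tube.} By Lemma~\ref{lem:laplace}, $F_s(z)=\|n\|^2/(2s)+W(z,s)$, where $W$ is smooth up to $s=0$. Extend $W$ smoothly to small negative $s$. For $y\in\M$,
\[
W(y,0)=F(y),\qquad P_y^\perp\nabla W(y,0)=\tau^{-1}P_y^\perp(y-r)-\tfrac12H(y).
\]
Write $n=su$. Since $\nabla(\|n\|^2/2)=n$, the fixed-point equation becomes
\begin{equation}\label{eq:blowup}
P_y\nabla W(y+su,s)=0,\qquad u+P_y^\perp\nabla W(y+su,s)=0 .
\end{equation}
This system is smooth on the normal bundle, including at $s=0$. There its solutions are the critical points $y$ of $F$, with $u=\frac12H(y)+\tau^{-1}P_y^\perp(r-y)$. Its Jacobian in $(y,u)$ at such a solution is block triangular, with invertible diagonal blocks $\Hess F(y)$ and $I$. The implicit function theorem gives one smooth, locally unique branch through each solution.

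At any fixed point in the tube, $u=-\nabla W$ is uniformly bounded. By compactness, any sequence of such fixed points with $s\to0$ accumulates at a solution of (\ref{eq:blowup}) with $s=0$. So for small $s$ the branches contain all fixed points in the tube.

\textbf{Stability of the branches.} The differential of $\pr$ is $(I-\Pi_n)^{-1}P_y$. Along a branch this gives
\[
\nabla^2F_s=s^{-1}P_y^\perp-\Pi_uP_y+\nabla^2W+O(s).
\]
The normal block is $s^{-1}I+O(1)$ and the off-diagonal blocks are $O(1)$. Since $u=-\nabla W$, the tangential block tends to $P_y\nabla^2WP_y+\Pi_{\nabla W}=\Hess F$. So does the Schur complement of the normal block. Thus the branch is stable exactly when it starts at a local minimizer of $F$.

On the branch through $y_i$, we have $z=y_i+O(s)$ and $F_s(z)=F(y_i)+O(s)$. Since $A_s$ is bounded, $F_s$ is coercive. Its global minimizers exist and are stable fixed points, so the only one lies on the branch through $y^*$. This proves part 1. The normal displacement in the original coordinates is $(1-t)su=t^2u/(1-t)$, which proves part 2.

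\textbf{Dynamics.} By (\ref{eq:hess}), $\nabla^2J_t\preceq L_tI$ everywhere. For $\eta<1/L_t$, each step lowers $J_t$ by at least $\frac\eta2\|\nabla J_t(x_k)\|^2=\frac12\|\nabla J_t(x_k)\|\|x_{k+1}-x_k\|$, and the iterates are bounded by coercivity. A bounded sequence with this descent property for a real-analytic function converges \citep[Theorem 3.2]{absil}. Since $J_t$ is real-analytic, the iterates converge to a fixed point.

For a $C^1$ map with everywhere invertible differential, the starting points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set \citep[Theorem 2]{lee}. Here the differential is $I-\eta\nabla^2J_t\succ0$, so the limit is stable for almost every start. Finally, testing on a tangent vector shows that the least eigenvalue of $\nabla^2J_t(x_i(t))$ is $O(1)$. As $2/L_t<2t^2$, the linearization has an eigenvalue at least $1-O(t^2)$.
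\end{proof}

\section{Proof of Proposition~\ref{prop:score}}

\begin{proof}
By (\ref{eq:tweedie}), $\nabla\log q_s(z)=\E[V-n]/s$ and $m_s(z)-y=\E V$. Lemma~\ref{lem:moment} and (\ref{eq:federer}) give
\[
\|P_y^\perp\nabla\log q_s(z)+n/s\|\le\frac{\E\|V\|^2}{2s}\le CK,\qquad\|m_s(z)-y\|\le C\sqrt{Ks}.
\]
Let $y'$ be a nearest point of $\M$ to $m_s(z)$, so that $\|y'-y\|\le2\|m_s(z)-y\|$. Since $m_s(z)-y'$ is normal at $y'$,
\[
\dist(m_s(z),\M)=\|\E P_{y'}^\perp(Y-y')\|\le\tfrac12\E\|Y-y'\|^2\le CKs .
\]
For the tangential bound, let $e$ be a unit tangent vector at $y$. Applying (\ref{eq:stein}) to $X=P_Ye$ gives the identity
\[
\langle e,\nabla\log q_s(z)-g(y)\rangle=\E\langle e,H(Y)+g(Y)-g(y)\rangle+\frac1s\E\langle P_Y^\perp e,V-n\rangle .
\]
We have $\|P_Y^\perp e\|\le2\|V\|$ and $\|P_Y^\perp V\|\le\|V\|^2/2$, and $H(Y)$ is normal at $Y$ with norm at most $K$. The right side is therefore at most
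\[
3K\,\E\|V\|+\frac{\E\|V\|^3+2\|n\|\,\E\|V\|}{s}\le C\big(K+\|n\|/s\big)\sqrt{Ks}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}

\begin{proof}
Put $u_0=u$ and $u_{k+1}=z_k+\gamma G_s(z_k)$, so that $z_k=\hat m_s(u_k)$. We fix $c_0$ first and the constant $c$ afterwards; in particular $s\le\gamma$.

\textbf{One step.} Suppose $\dist(u_k,\M)\le1/4$. Since $\|\hat m_s-m_s\|\le s\xi\le s$, Proposition~\ref{prop:score} gives $z_k=y_k+n_k$ with
\begin{equation}\label{eq:land}
\|n_k\|\le CKs,\qquad\|y_k-\pr(u_k)\|\le C\sqrt{Ks}.
\end{equation}
Let $v_k=\nabla_TF(y_k)$. Apply Proposition~\ref{prop:score} again at $z_k$, and use $|1/(\tau+s)-1/\tau|\le K^2s$:
\[
P_{y_k}G_s(z_k)=-v_k+e_k,\qquad\|e_k\|\le\xi+CK^3\sqrt s\le1,\qquad\|P_{y_k}^\perp G_s(z_k)\|\le CK^2 .
\]
Hence $u_{k+1}=y_k+a+b$, where $a=\gamma(-v_k+e_k)$ is tangent, $b$ is normal, and $\|a\|+\|b\|\le C\gamma K^2$. Choose $c_0\le1/75$ so small that this is at most $1/24$. Then $\dist(u_{k+1},\M)\le1/4$, so (\ref{eq:land}) holds for all $k$ by induction.

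Lemma~\ref{lem:retract} gives $\|\pr(u_{k+1})-y_k-a\|\le\|a\|/4$. Together with (\ref{eq:land}) at step $k+1$, this yields
\[
y_{k+1}=y_k-\gamma v_k+\omega_k,\qquad\|\omega_k\|\le\gamma\big(\tfrac14\|v_k\|+\zeta\big),\qquad\zeta=C\big(\xi+K^6\sqrt s\big).
\]
Choose $c$ so that $\zeta\le1/(4K)$. Then $\|y_{k+1}-y_k\|\le3\gamma K^2\le1/(16K^3)$. By (\ref{eq:smooth}) and $\gamma K^2\le1/75$,
\begin{equation}\label{eq:descent}
F(y_{k+1})-F(y_k)\le-\tfrac34\gamma\|v_k\|^2+\gamma\zeta\|v_k\|+6K^2\gamma^2\big(\tfrac54\|v_k\|+\zeta\big)^2\le-\tfrac14\gamma\|v_k\|^2+2\gamma\zeta^2 .
\end{equation}

\textbf{Staying in the basin.} We claim that $y_k\in\B$ and $F(y_k)\le\ell-1/(2K)$ for all $k$. For $k=0$ this follows from admissibility, (\ref{eq:land}) and Lemma~\ref{lem:F}(i). If it holds at step $k$, the same lemma gives $y_{k+1}\in\B$. With $f_k=F(y_k)-F^*$, Assumption~\ref{ass:basin} turns (\ref{eq:descent}) into
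\[
f_{k+1}\le\Big(1-\frac\gamma{4K}\Big)f_k+\frac\gamma{4K}\cdot8K\zeta^2 .
\]
Since $8K\zeta^2\le1/(2K)\le\ell-F^*-1/(2K)$, the claim holds at step $k+1$.

\textbf{The rate.} We have $f_0\le K\|v_0\|^2\le4K^5$, so $f_k\le4K^5e^{-\gamma k/(4K)}+8K\zeta^2$. Lemma~\ref{lem:F}(ii) gives $\|y_k-y^*\|\le4K^3e^{-\gamma k/(8K)}+6K\zeta$. Adding $\|n_k\|\le CKs$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:energy}}

\begin{proof}
\textbf{On the manifold.} Take $z=y\in\M$. Then $\partial_s\log A_s(y)=(\E\|V\|^2-sd)/(2s^2)$. Applying (\ref{eq:stein}) to $X=P_YV$ gives $\E\|P_YV\|^2=sd+s\,\E\langle H(Y)+g(Y),V\rangle$. Hence
\[
\big|\E\|V\|^2-sd\big|\le2Ks\,\E\|V\|+\tfrac14\E\|V\|^4\le C(Ks)^{3/2}.
\]
By Lemma~\ref{lem:laplace}, $A_s(y)\to p(y)$ as $s\to0$. Integrating in $s$,
\begin{equation}\label{eq:value}
|\log A_s(y)-\log p(y)|\le CK^{3/2}\sqrt s\le1 .
\end{equation}

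\textbf{In the tube.} Integrate the normal bound of Proposition~\ref{prop:score} along $[y,y+n]$:
\[
\Big|\log A_s(y+n)-\log A_s(y)+\frac{\|n\|^2}{2s}\Big|\le CK\|n\| .
\]
The fidelity terms of $F_s(z)$ and $F(y)$ differ by at most $2K^2\|n\|+K^4s$, and $K^4s\le K^3\sqrt s$. This proves the first inequality. The second follows from $CK^2\|n\|\le\|n\|^2/(2s)+C^2K^4s/2$.

\textbf{Outside the tube.} For any $y\in\M$, restricting the integral to $B(y,1/8)$ gives the lower bound in
\begin{equation}\label{eq:crude}
16^{-K}e^{-1/(128s)}\le(2\pi s)^{d/2}A_s(y)\le1 .
\end{equation}
If $\dist(z,\M)>1/4$, then $(2\pi s)^{d/2}A_s(z)\le e^{-1/(32s)}$. Using (\ref{eq:value}) and $\|y-r\|^2/(2\tau)\le K^3/2$,
\[
F_s(z)\ge-\log A_s(y)+\frac3{128s}-3K\ge F(y)+\frac3{128s}-3K-\frac{K^3}2-1\ge F^*+1 .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:seed}}

\begin{proof}
Let $\hat\PP$ be the law of the path (\ref{eq:seed}). Let $\PP$ be the law of the ideal process
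\[
Y\sim\nu_{r,\tau},\qquad\theta_0=r/\tau,\qquad\theta_{k+1}=\theta_k+hY+\sqrt h\,Z_k .
\]
By Bayes' rule, under $\PP$ the law of $Y$ given $\theta_0,\dots,\theta_k$ is $\nu^{(k)}=\nu_{\theta_k/\lambda_k,1/\lambda_k}$. Write $m^{(k)}$ for its mean and $\hat m^{(k)}=\hat m_{1/\lambda_k}(\theta_k/\lambda_k)$. Then $\|\hat m^{(k)}-m^{(k)}\|\le\xi/\lambda_k\le K\xi$. Let $\mathcal E$ be the set of paths for which $u=\hat m^{(k_0)}$ is admissible.

\textbf{The ideal process hits the basin.} Put $\rho=1/(96K^3)$, and let $Y'$ be a conditionally independent copy of $Y$ given the path. A maximal $\rho/8$-separated subset of $\M$ has $N\le(32/\rho)^K$ points, by Assumption~\ref{ass:reg}. The balls of radius $\rho/8$ around them cover $\M$.

If $\|Y-Y'\|>\rho$, then $Y$ and $Y'$ lie in two such balls, each at distance at least $\rho/4$ from the hyperplane bisecting their centers. The point $\bar\theta=(\theta_{k_0}-\theta_0)/\Lambda$ is then weakly separated by this hyperplane from $Y$ or from $Y'$. Given $Y$, we have $\bar\theta\sim\N(Y,I/\Lambda)$, and $(Y',\bar\theta)$ has the same law as $(Y,\bar\theta)$. A one-dimensional Gaussian tail bound and a union bound over pairs of balls give
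\[
\PP(\|Y-Y'\|>\rho)\le2N^2e^{-\Lambda\rho^2/32}.
\]
Also $\|m^{(k_0)}-Y\|\le\rho+K\,\PP(\|Y-Y'\|>\rho\mid Y,\theta_0,\dots,\theta_{k_0})$. By Markov's inequality,
\[
\PP\big(\|m^{(k_0)}-Y\|>2\rho\big)\le\frac{2KN^2}\rho e^{-\Lambda\rho^2/32}\le\frac{e^{-K}}2\le\frac w2,
\]
once the constant in $\Lambda=C_1K^8$ is large enough. Outside this event, $\|u-Y\|\le2\rho+K\xi\le3\rho$, so $\|\pr(u)-Y\|\le6\rho=1/(16K^3)$. If also $Y\in\B$ and $F(Y)\le\ell-1/K$, then $u$ is admissible by Lemma~\ref{lem:F}(i). Thus $\PP(\mathcal E)\ge w/2$.

\textbf{Change of measure.} Given the past, an increment has law $\int\N(hy,hI)\,\nu^{(k)}(dy)$ under $\PP$ and $\N(h\hat m^{(k)},hI)$ under $\hat\PP$. In terms of the variables $Z_k$ of (\ref{eq:seed}), the likelihood ratio of the paths is $\prod_{k<k_0}R_k$, where
\[
R_k=\int\exp\Big(\sqrt h\,\langle y-\hat m^{(k)},Z_k\rangle-\frac h2\|y-\hat m^{(k)}\|^2\Big)\nu^{(k)}(dy).
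\]
Let $j=\lceil K\rceil+2\le3K$, and let $Y_1,\dots,Y_j$ be independent with law $\nu^{(k)}$. Expanding the power and integrating over $Z_k$,
\[
\hat\E\big[R_k^j\mid\theta_0,\dots,\theta_k\big]=\E\exp\Big(h\sum_{a<b}\langle Y_a-\hat m^{(k)},Y_b-\hat m^{(k)}\rangle\Big).
\]
The exponent has mean at most $hj^2K^2\xi^2/2$ and absolute value at most $2hj^2K^2$. By Hoeffding's lemma, the right side is at most $\exp(hj^2K^2\xi^2/2+2h^2j^4K^4)$. Multiplying over the steps,
\[
\hat\E\prod_{k<k_0}R_k^j\le\exp\Big(\tfrac12\Lambda j^2K^2\xi^2+\frac{2\Lambda^2j^4K^4}{k_0}\Big)\le2
\]
for $\xi\le cK^{-6}$ and $C_2$ large. H\"older's inequality gives $\PP(\mathcal E)\le2^{1/j}\hat\PP(\mathcal E)^{1-1/j}$. Since $w/4\ge4^{-(K+1)}$ and $j-1\ge K+1$,
\[
\hat\PP(\mathcal E)\ge\PP(\mathcal E)\Big(\frac{\PP(\mathcal E)}2\Big)^{1/(j-1)}\ge\frac w8 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

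\subsection{Global Recovery}

\begin{proof}
By Proposition~\ref{prop:energy} and (\ref{eq:smooth}), we can fix $c_1$ so small that $s_1=c_1K^{-8}$ satisfies
\begin{equation}\label{eq:compare}
\begin{aligned}
F_{s_1}(z)&\le F^*+\tfrac1{16K}&&\text{if }\|z-y^*\|\le s_1,\\
F_{s_1}(z)&\ge F(\pr(z))-\tfrac1{16K}&&\text{if }\dist(z,\M)\le\tfrac14,\\
F_{s_1}(z)&\ge F^*+1&&\text{if }\dist(z,\M)>\tfrac14.
\end{aligned}
\end{equation}
Next fix $c_2$, and the constant in $\xi\le c\,\eps K^{-9}$, so that Propositions~\ref{prop:descent} and~\ref{prop:seed} apply and the error term $C(K\xi+K^7\sqrt s)$ is at most $\eps s_1\le\frac12\min(\eps,s_1)$.

By Proposition~\ref{prop:seed}, some seed is admissible with probability at least $1-\delta$. We work on this event. By Proposition~\ref{prop:descent}, the endpoint of that seed in step 2 is within $s_1$ of $y^*$, and it is not discarded.

The statistic $\hat F(z)$ is a Riemann sum, with inexact scores, for the integral of $\nabla F_{s_1}$ along $[r,z]$. By (\ref{eq:hess}), $\|\nabla^2F_{s_1}\|\le K^2/s_1^2$ everywhere. For $\|z-r\|\le2K$ this gives
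\[
\big|\hat F(z)-F_{s_1}(z)+F_{s_1}(r)\big|\le\frac{4K^4}{s_1^2Q}+2K\xi\le\frac1{16K}.
\]
So the selected endpoint $z$ satisfies $F_{s_1}(z)\le F^*+3/(16K)$, whichever seed it came from. By (\ref{eq:compare}), $\dist(z,\M)\le1/4$ and
\[
F(\pr(z))\le F^*+\frac1{4K}\le\ell-\frac3{4K}.
\]
Assumption~\ref{ass:basin} then forces $\pr(z)\in\B$. Thus $z$ is admissible, and Proposition~\ref{prop:descent} gives $\|\hat y-y^*\|\le\eps$ after step 4.

Steps 1--3 use $O(K^{24}+K^6\log K+K^{21})$ queries per seed. Step 4 uses $O(K^6\log(K/\eps))$ queries. Summing gives the stated bound.
\end{proof}

\subsection{Optimality}

\begin{proof}
\textbf{A family of priors.} The torus has reach $1$ and flat angular coordinates $\phi_1,\dots,\phi_d$. Since $\|y\|$ is constant on it and $r=0$, the posterior equals the prior. Let $y_1,\dots,y_N$, with $N=2^d$, be the points with $\phi\in\{0,\pi\}^d$. Their Euclidean distances are at least $2$.

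Let $O_j$ be the open geodesic ball of radius $1/2$ around $y_j$. Let $\chi_j$ be a radial bump with a fixed smooth profile and values in $[0,1]$, equal to $1$ on $O_j$ and supported within geodesic distance $1$ of $y_j$. These supports are disjoint. Put $\beta=C_3d$, with $C_3$ a large absolute constant, and for $a\in\R^N$ define
\[
U=2\beta\sum_{i=1}^d\sin^2\phi_i,\qquad p_a\propto e^{-U}\Big(1+\sum_ja_j\chi_j\Big).
\]
Call $a$ \emph{$j$-valid} if $\|a-e_j\|_\infty\le1/4$, where $e_j$ is the $j$th coordinate vector. The factor in parentheses then lies in $[3/4,9/4]$.

\textbf{Valid priors satisfy the assumptions.} Let $a$ be $j$-valid. The intrinsic gradient and Hessian of $\log p_a$ have norms at most $Cd^{3/2}$. Since $\|\Pi_n\|\le\|n\|$ and geodesic distance is at most $\pi/2$ times Euclidean distance, $g$ is $Cd^{3/2}$-Lipschitz. Also $p_a\ge e^{-Cd^2}$, and $B(y,\rho)$ contains an angular cube of side $\rho/\sqrt d$, so $\mu(B(y,\rho))\ge e^{-Cd^2}\rho^d$. Assumption~\ref{ass:reg} therefore holds with $K=Cd^2$.

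After subtracting a constant, $F=U-\log(1+\sum_ia_i\chi_i)$. Take $\ell=\beta/10$. Outside $\bigcup_iO_i$ we have $U\ge2\beta/\pi^2>\beta/5$, and hence $F\ge\ell$. On $O_i$ we have $F=U-\log(1+a_i)$, and $U$ increases along rays from $y_i$. It follows that $y^*=y_j$ and $\B=O_j\cap\{F<\ell\}$. Outside $\B$ we have $F-F^*\ge\log(7/5)$. On $\B$,
\[
\|\nabla_TF\|^2=16\beta^2\sum_i\sin^2\phi_i\cos^2\phi_i\ge U=F-F^* .
\]
Under the product density $p_0\propto e^{-U}$, the mean of $U$ is at most $Cd$, uniformly in $\beta\ge1$. For large $C_3$, Markov's inequality gives $\{U\le\ell-1\}$ mass at least $1/2$. By symmetry this mass is divided equally among the $O_i$. Since $p_a\ge p_0/3$ and $F\le U$ on $O_j$, Assumption~\ref{ass:basin} holds with $w=1/(6N)$.

\textbf{Score queries are linear measurements.} By (\ref{eq:tweedie}), the score at $(z,s)$ is determined by the $2d+1$ numbers
\[
\int_\M(1,y)\,e^{-\|z-y\|^2/2s}e^{-U(y)}\Big(1+\sum_ia_i\chi_i(y)\Big)\mathrm{vol}(dy).
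\]
Each is a known affine function of $a$. An algorithm making at most $q$ queries can thus be simulated with $m=(2d+1)q$ adaptive linear measurements of $a$. We run this simulation for every $a\in\R^N$, answering $0$ if a denominator vanishes and stopping after $q$ queries. Let $\hat\jmath$ be the index of the point $y_i$ nearest to its output.

If $m\ge N$, the claimed bound holds. Otherwise, by Gram--Schmidt and padding, we may assume that there are exactly $m$ measurement vectors $b_1,\dots,b_m$ and that they are orthonormal.

\textbf{The information bound.} Let $\kappa=1/(16\sqrt d)$ and $Z\sim\N(0,I_N)$. Let $\PP_j$ be the law of the internal randomness and the answers when $a=e_j+\kappa Z$, and let $\PP_0$ be their law when $a=\kappa Z$. The vector $e_j+\kappa Z$ is $j$-valid with probability at least $1-2^{d+1}e^{-8d}\ge0.99$. Hence $\PP_j(\hat\jmath=j)\ge0.66$.

Given the past, the $i$th answer has law $\N(0,\kappa^2)$ under $\PP_0$ and $\N(\langle b_i,e_j\rangle,\kappa^2)$ under $\PP_j$, by orthonormality. The chain rule gives
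\[
\frac1N\sum_j\mathrm{KL}(\PP_0\,\|\,\PP_j)=\frac1{2\kappa^2N}\sum_{i=1}^m\E_0\sum_j\langle b_i,e_j\rangle^2=\frac m{2\kappa^2N}.
\]
By the inequalities of Pinsker and Jensen,
\[
0.66\le\frac1N\sum_j\PP_j(\hat\jmath=j)\le\frac1N+\sqrt{\frac m{4\kappa^2N}} .
\]
As $N\ge4$, we get $m\ge cN/d$. Therefore $q\ge c\,2^d/d^2\ge c/(w\log^2(1/w))$.
\end{proof}

\section{Proof of Corollary~\ref{cor:hard}}

\begin{proof}
Assumption~\ref{ass:reg} holds with $K=1/\tau\ge K_0^3/c$. The bounds (\ref{eq:value}) and (\ref{eq:crude}) use only part (a) of that assumption. Applying them with parameter $K_0$ and $s$ a small fixed multiple of $K_0^{-3}$ gives $\max\log p-\min\log p\le CK_0^3$. With $y_0=\pr(r)$, (\ref{eq:phase}) now yields
\begin{equation}\label{eq:well}
\tfrac38K\|y-y_0\|^2-CK_0^3\le F(y)-F(y_0)\le\tfrac58K\|y-y_0\|^2+CK_0^3 .
\end{equation}
Take $\ell=F(y_0)+K/100$. For small $c$, the set $\{F<\ell\}$ lies in $B(y_0,1/4)$, where $\|y-r\|\le1/2$. Write $\nabla_TF(y)=K(y-r)-KP_y^\perp(y-r)-g(y)$. For $y,y'\in\M$ in this ball, (\ref{eq:federer}) gives
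\[
\langle\nabla_TF(y)-\nabla_TF(y'),y-y'\rangle\ge\big(\tfrac12K-K_0\big)\|y-y'\|^2\ge\tfrac14K\|y-y'\|^2 .
\]
So the ball contains only one critical point. Every component of $\{F<\ell\}$ contains a critical point, so $y^*$ is unique and $\B=\{F<\ell\}$. Outside $\B$ we have $F\ge F^*+K/100\ge F^*+1/K$.

On $\B$ we have $\|\nabla_TF(y)\|\ge K\|y-y^*\|/4$, while (\ref{eq:smooth}) gives $F(y)-F^*\le6K^2\|y-y^*\|^2$. Hence $\|\nabla_TF\|^2\ge(F-F^*)/96\ge(F-F^*)/K$.

Finally, apply Lemma~\ref{lem:moment} with parameter $K_0$ at $(z,s)=(r,\tau)$. With posterior probability at least $1/2$, $\|Y-y_0\|^2\le CK_0/K$. On this event (\ref{eq:well}) gives $F(Y)\le F(y_0)+CK_0^3\le\ell-1/K$. So $w=1/2$ is a valid choice.
\end{proof}

\end{document}
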